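\documentclass[a4paper,12pt,headings=small,abstract]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\ph}{\varphi}

\title{Is Spike Timing Enough for Backpropagation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{An analysis using point processes}

\begin{document}
\maketitle

\begin{abstract}
Christensen and Kallsen showed that reward-modulated spike-timing-dependent plasticity (STDP) approximates a gradient step if each training sample is processed many times. Their spike times are independent noise variables, whereas a real network generates its own spikes. We study the same question for large nonlinear Hawkes networks, which may be deep or recurrent. Here the classical rule can increase the loss. We prove that one additional local term turns it into backpropagation. In the limit all weights follow the gradient flow, although each synapse uses only its own weight, two spike trains and a global reward. Among the rules built from the STDP window and spike counts, we determine those with this property. For a constant learning rate they exist precisely if the firing rate is a power of the potential, as for rectified linear neurons.
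\end{abstract}

\section{Introduction}
A synapse in a biological neural network (BNN) has little information at its disposal. It registers when the two neurons that it connects are firing, and it is exposed to neuromodulators which report the success of the network as a whole. An artificial neural network (ANN) is trained by stochastic gradient descent (SGD), where backpropagation supplies each weight with an error signal of its own. Whether the first mechanism can do the work of the second is an old question, see \cite{crick,lillicrap}.

Schmidt-Hieber \cite{sh} interpreted reward-modulated spike-timing-dependent plasticity (STDP) as a zero-order optimization method. Christensen and Kallsen \cite{ck} then proved that this method follows the gradient flow if every training sample triggers many updates. Both papers treat the spike times at different synapses as independent perturbations of the weights, and the subsequent statistical theory \cite{dsh,shk} also works with independent perturbations. In effect, every synapse conducts a randomized experiment. This is not so in a network that generates its own spikes. A presynaptic spike reaches many other neurons, and two neurons may fire together because they share an input. The activity at a synapse can therefore be correlated with the reward for reasons unrelated to its weight.

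Several results are known for such networks. The likelihood-ratio rules of \cite{florian,pfister,xie} yield unbiased gradients, but the synapse must know the instantaneous potential or firing intensity of the postsynaptic neuron. STDP in the usual sense depends on spike times only. Its reward-modulated version was analyzed in \cite{legenstein} for particular tasks and a linear Poisson neuron, and \cite{fremaux} showed that it needs a stimulus-specific reward baseline. Spike timing is used in \cite{zhang,zheng} to estimate the local derivatives of firing rates which enter the chain rule, and \cite{jaffard} proves learning guarantees for a rate-based rule in Hawkes networks without hidden layers. To the best of our knowledge, it has remained open whether pair-based STDP and a single scalar reward can produce the gradient at the hidden synapses of a nonlinear spiking network.

This paper answers the question for large networks of nonlinear Hawkes processes. After recalling the setup of \cite{ck} in Section~\ref{sec:ck}, we let the network produce the spike times in Section~\ref{sec:model}. Theorem~\ref{thm:main} shows that STDP, supplemented by a suitable weight decay per presynaptic spike, follows the gradient flow of the associated ANN in all layers. Theorem~\ref{thm:converse} shows that the ingredients are necessary. Without the decay term, STDP increases the loss in certain networks with two layers, and rules based on spike counts alone fail as well. The calculation behind both results is carried out in Section~\ref{sec:drift}.

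\section{The Christensen--Kallsen model for BNNs revisited}\label{sec:ck}
In \cite{ck,sh} the network is a directed graph of neurons which is to be trained on input-output pairs $(X_1,Y_1),(X_2,Y_2),\dots$ An edge $(i,j)$ has weight $w_{ij}=e^{\theta_{ij}}$. A spike of $i$ raises the potential of $j$ by $w_{ij}$, and this contribution decays exponentially. If the loss is smaller than in the previous attempt, STDP strengthens the connection when $i$ has fired shortly before $j$ and weakens it when the order was the opposite. If the loss is larger, the signs are reversed.

Let $U_{ij}$ denote the time of the presynaptic spike, measured from the midpoint of the two adjacent postsynaptic spikes. Two simplifications are made. The $U_{ij}$ are independent and uniform on $[-A,A]$, and the loss for the current sample has the form $L(\theta+U)$. Processing this sample $n$ times leads to
\begin{equation}\label{eq:ck}
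\theta^{(\ell)}_{ij}=\theta^{(\ell-1)}_{ij}-\alpha\bigl(L(\theta^{(\ell-1)}+U^{(\ell)})-L(\theta^{(\ell-2)}+U^{(\ell-1)})\bigr)\bigl(e^{U^{(\ell)}_{ij}}-e^{-U^{(\ell)}_{ij}}\bigr)
\end{equation}
for $\ell=1,\dots,n$. For $A$ of order $n^{-1/2}$ and bounded Lipschitz $\nabla L$, the process $t\mapsto\theta^{(\lfloor nt\rfloor)}$ converges to a gradient flow of $L$, see \cite[Theorem~1]{ck} and its proof.

In what follows we retain the logarithmic weights, the exponential potentials, the comparison with the previous loss, the $n$ repetitions and the shrinking time scale $A$. We drop the two simplifications.

\section{Spike times generated by the network}\label{sec:model}
Consider $m\ge2$ neurons and an edge set $\mathcal T$ such that $(i,j)\in\mathcal T$ implies $(j,i)\notin\mathcal T$. Longer cycles are allowed. The weights are $w_{ij}=s_{ij}e^{\theta_{ij}}/m$ with fixed signs $s_{ij}=\pm1$ on $\mathcal T$, and $w_{ij}=0$ otherwise. We write $W=(w_{ij})$.

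Fix a sample $(X,Y)$, which provides neuron $j$ with an external input $b_j=b_j(X)$. A \emph{trial} starts at time $-\log m$ without previous spikes and ends at time $T\ge1$. Neuron $j$ fires with intensity $\ph(u_j(t-))$, where $\ph$ is the gain function and
\begin{equation}\label{eq:hawkes}
u_j(t)=b_j+\sum_i w_{ij}\sum_{\text{spikes $s\le t$ of $i$}}e^{-(t-s)}.
\end{equation}
This is a nonlinear Hawkes process in the usual mean-field scaling \cite{bm,dfh}. The period before time $0$ lets the network settle. If $N_k$ denotes the number of spikes of $k$ in $(0,T]$, the prediction and the loss of the trial are
\[
\hY=\sum_k c_k\frac{N_k}{T},\qquad \hL=\mathcal L(\hY,Y)
\]
with fixed readout vectors $c_k\in\R^q$.

The synapse $(i,j)$ evaluates the classical STDP window of width $A\in(0,1]$,
\[
P_{ij}=\frac1A\sum_{s,t}\operatorname{sign}(t-s)\,e^{-|t-s|/A},
\]
where $s$ and $t$ run through the spikes of $i$ and $j$ in $(0,T]$. In the spirit of \cite{kempter} we admit a further term which depends on spike counts, and set
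\begin{equation}\label{eq:H}
H_{ij}=aP_{ij}-w_{ij}\,T\chi\Bigl(\frac{N_i}T,\frac{N_j}T\Bigr)
\end{equation}
with $a\in\{0,1\}$ and a function $\chi$. Classical STDP corresponds to $a=1$, $\chi=0$, while $a=0$ gives the rules that ignore timing. The counterpart of \eqref{eq:ck} is
\begin{equation}\label{eq:update}
\theta_{ij}^{(\ell)}=\theta_{ij}^{(\ell-1)}-\frac{m^2}{n}\,\alpha\bigl(N_j^{(\ell-2)}/T\bigr)\bigl(\hL^{(\ell)}-\hL^{(\ell-1)}\bigr)H_{ij}^{(\ell)},\qquad \ell=1,\dots,n.
\end{equation}
Here trial $\ell\ge-1$ is run with parameter $\theta^{(\ell-1)}$ and fresh randomness, and $\theta^{(-2)}=\theta^{(-1)}=\theta^{(0)}$. The learning rate $\alpha$ may be constant, but we allow it to depend on the recent activity of the postsynaptic neuron. We take $A=A_n$ with
\begin{equation}\label{eq:rate}
A_n\to0,\qquad nA_n\to\infty,
\end{equation}
and define $Z^n_t=\theta^{(\lfloor nt\rfloor)}$ for $t\in[0,1]$.

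Our assumptions involve a constant $B\ge1$ and a compact set $I\subset\R$ of potentials.
\begin{itemize}
\item[(A1)] $\ph:\R\to[0,B]$ is $1$-Lipschitz and $\alpha:[0,\infty)\to(0,B]$ is $B$-Lipschitz. We have $|\chi(x,y)|\le B(1+x+y)^2$, $|c_k|\le B/m$ and $q\le B$. The function $\mathcal L(\cdot,Y)$ and its first two derivatives are bounded by $B$.
\item[(A2)] On the $1/B$-neighbourhood of $I$, the derivative $\ph''$ exists, is bounded by $B$ and is $B$-Lipschitz. On $I$ we have $\ph=h\ph'$ for a $B$-Lipschitz function $h$ with $|h|\le B$.
\end{itemize}

The ANN associated with the spiking network is given by
\begin{equation}\label{eq:ann}
\bar u_j=b_j+\sum_iw_{ij}\nu_i,\qquad \nu_j=\ph(\bar u_j),\qquad \bar Y=\sum_kc_k\nu_k,\qquad L(\theta)=\mathcal L(\bar Y,Y).
\end{equation}
We call $\theta$ \emph{regular} if the matrix $|W|=(|w_{ij}|)$ satisfies
\begin{equation}\label{eq:regular}
(|W|^r)_{ij}\le B2^{-r}/m\quad\text{for all $i,j$ and $r\ge1$}
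\end{equation}
and the solution of \eqref{eq:ann}, which then exists and is unique, has $\bar u_j\in I$ for all $j$. Condition \eqref{eq:regular} holds in feedforward networks, with $B$ depending only on the depth and on $\max m|w_{ij}|$. It also holds in recurrent networks with $m|w_{ij}|\le1/2$.

Put $\ph_j'=\ph'(\bar u_j)$, $D=\operatorname{diag}(\ph'_j)$ and $g_k=c_k\cdot\nabla\mathcal L(\bar Y,Y)$. The backpropagation equations for \eqref{eq:ann} read
\begin{equation}\label{eq:backprop}
\lambda=g+WD\lambda,\qquad \frac{\partial L}{\partial\theta_{ij}}=w_{ij}\,\nu_i\,\ph'_j\,\lambda_j.
\end{equation}
These derivatives are of order $m^{-2}$, which accounts for the factor $m^2$ in \eqref{eq:update}. We compare $Z^n$ with a solution $Z=(Z_t)_{t\in[0,1]}$ of
\begin{equation}\label{eq:ode}
\frac{dZ_t}{dt}=-\Phi(Z_t),\qquad \Phi_{ij}(\theta)=a\,\alpha(\nu_j)\,m^2w_{ij}\,\nu_i\,\sigma(\bar u_j)\,\lambda_j,\qquad \sigma=\ph'-h\ph''.
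\end{equation}
The quality of the approximation depends on how well the two terms in \eqref{eq:H} are balanced. For independent Poisson variables $\xi,\xi'$ with means $Tx,Ty$ let $\chi_T(x,y)=\E\chi(\xi/T,\xi'/T)$, and set
\[
\beta_T(u,v)=a\ph(u)\ph'(v)-\chi_T(\ph(u),\ph(v)),\qquad \eta_T=\sup_{I\times I}|\nabla\beta_T|.
\]
For large $m$ and small $A$, the mean of $H_{ij}$ is approximately $w_{ij}T\beta_T(\bar u_i,\bar u_j)$.

Two cases are of particular interest. In both, $a=1$, $\chi(x,y)=x\psi(y)$ and $\alpha_0>0$.
\begin{itemize}
\item[(P)] \emph{Power laws.} Near $I$ we have $\ph(v)=\kappa\max(v,0)^p$ with $\kappa>0$ and $p\ge1$, where $0\notin I$ if $p<3$. Take $h(v)=\max(v,0)/p$, $\psi(y)=p\kappa^{1/p}y^{1-1/p}\mathbf 1_{\{y>0\}}$ and the constant learning rate $\alpha=p\alpha_0$.
\item[(L)] \emph{Log-concave gain.} On an open interval containing $I$, the function $\ph$ is smooth with $\ph>0$, $\ph'>0$ and $(\log\ph)''<0$. Then $h=\ph/\ph'$ has $h'>0$. Take a bounded $\psi$ with $\psi\circ\ph=\ph'$ near $I$, and $\alpha$ with $\alpha\circ\ph=\alpha_0/h'$ on $I$. The logistic function is an example.
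\end{itemize}
Throughout, $\|\cdot\|$ denotes the maximum norm.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:rate}, (A1) and (A2). Let $Z$ solve \eqref{eq:ode}, and suppose that every $\theta$ with $\inf_t\|\theta-Z_t\|\le1/B$ is regular. There are constants $C$, depending only on $B$, and $C_T$, depending only on $B$ and $T$, such that
\[
\lim_{n\to\infty}\Prob\Bigl(\sup_{t\in[0,1]}\|Z^n_t-Z_t\|>\varepsilon\Bigr)=0
\]
whenever
\[
\varepsilon:=C\bigl(\|\theta^{(0)}-Z_0\|+\eta_T+T^{-1/2}\bigr)+C_T\,m^{-1/4}<1/B.
\]
The convergence is uniform in such $\theta^{(0)}$. In the cases (P) and (L) we have $\eta_T\to0$ as $T\to\infty$, and \eqref{eq:ode} is the gradient flow
\[
\frac{dZ_t}{dt}=-\alpha_0m^2\nabla L(Z_t).
\]
\end{theorem}

So in the cases (P) and (L) every single synapse, however far from the output, ends up close to the value prescribed by backpropagation. Since an initial error is allowed, the theorem can be applied to any fixed number of samples in succession. This gives SGD with a continuous step per sample, which is the notion used in \cite{ck}. For rectified linear neurons the rule is simply
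\[
H_{ij}=P_{ij}-w_{ij}N_i\mathbf 1_{\{N_j>0\}}.
\]

The mechanism has two parts. Common inputs and indirect paths contribute to the correlation of the two spike trains continuously in the time lag, and only the direct connection causes a jump at lag zero. A narrow antisymmetric window extracts this jump. (A different discontinuity, at the firing threshold, is used for causal inference in \cite{lansdell}.) The size of the jump still fluctuates with the activity of the network, and hence with the loss. The second term in \eqref{eq:H} removes this dependence. The next result shows what happens otherwise.

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:rate}, and let $\ph,\alpha,\chi$ be as in (A1). Let $\ph$ be smooth with $\ph,\ph'>0$ on an open interval $I_0$, and let $\chi$ be $C^1$ on $(0,\infty)^2$. Suppose that
\[
\beta(u,v):=a\ph(u)\ph'(v)-\chi(\ph(u),\ph(v))
\]
is not constant on $I_0^2$, or that $a=1$ and $(\log\ph)''>0$ somewhere in $I_0$. Then there are $t_0\in(0,1]$, $\varepsilon>0$, a loss function $\mathcal L$ and, for every even $m$, a two-layer feedforward network with initial potentials $\bar u_k\in I_0$, such that
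\[
\lim_{n\to\infty}\Prob\bigl(L(Z^n_{t_0})\ge L(Z^n_0)+\varepsilon\bigr)=1
\]
for all sufficiently large $T$ and all even $m\ge m_0(T)$.
\end{theorem}

Classical STDP has $\beta(u,v)=\ph(u)\ph'(v)$, which is not constant. It can therefore move uphill, even though repetition provides the stimulus-specific baseline called for in \cite{fremaux}.

Together the two theorems classify the rules \eqref{eq:H} for $\ph,\chi$ as in Theorem~\ref{thm:converse}. If $\beta$ is constant, then $\eta_T\to0$ for compact $I\subset I_0$ by Lemma~\ref{l:poisson} below, and the limit is \eqref{eq:ode} with
\begin{equation}\label{eq:sigma}
\sigma=\ph'h'=-\frac{\ph^2}{\ph'}(\log\ph)''.
\end{equation}
This limit does not move at all if $a=0$ or if $\ph$ is exponential. Hence a suitable $\alpha$ yields the gradient flow in all regular networks with potentials in $I_0$ if and only if
\[
a=1,\qquad \beta\text{ is constant on }I_0^2,\qquad (\log\ph)''<0\text{ on }I_0.
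\]
A constant $\alpha$ suffices if and only if in addition $h'$ is constant, that is, $\ph(v)=\kappa(v-v_0)^p$ with $p>0$. Power laws are a standard description of the measured gain of neurons in the visual cortex \cite{priebe}.

These statements are asymptotic. We let $n\to\infty$ first, then $m\to\infty$ and finally $T\to\infty$, and we do not claim that a realistic number of repetitions is enough. The argument also uses that potentials jump at the time of a spike, that no two neurons are connected in both directions, and that the loss depends on firing rates.

For the proofs we introduce the mean update
\[
\Gamma_{ij}(\theta)=m^2\,\E_\theta\alpha(N_j/T)\,\lim_{A\to0}\Cov_\theta(\hL,H_{ij}),
\]
where $\E_\theta$ refers to a single trial. Lemma~\ref{l:averaging} below states that $Z^n$ follows $-\Gamma$. Lemma~\ref{l:drift} states that, for regular $\theta$,
\begin{equation}\label{eq:drift}
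\begin{split}
\Gamma_{ij}(\theta)={}&\alpha(\nu_j)\,m^2w_{ij}\Bigl(a\nu_i\sigma(\bar u_j)\lambda_j+\partial_1\beta_T(\bar u_i,\bar u_j)\,\Omega_i+\partial_2\beta_T(\bar u_i,\bar u_j)\,\Omega_j\Bigr)\\
&+O\bigl((1+\eta_T)T^{-1/2}\bigr)+O_T(m^{-1/4}),
\end{split}
\end{equation}
where
\[
\Omega_k=h(\bar u_k)\lambda_k+\sum_lK_{kl}\nu_l\lambda_l,\qquad K=(\Id-W^\top D)^{-1}W^\top.
\]
Constants in $O(\cdot)$ depend only on $B$ and on the quantities shown as subscripts. By \eqref{eq:regular}, the matrix $\sum_{r\ge0}|W|^r$ has row and column sums at most $2B$. Therefore $\lambda_k$, $K_{kl}$ and $\Omega_k$ are $O(1/m)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta,\tilde\theta$ be regular. Then $|w_{ij}-\tilde w_{ij}|\le B\|\theta-\tilde\theta\|/m$, and \eqref{eq:ann} gives
\[
|\bar u-\tilde{\bar u}|\le|W|^\top|\bar u-\tilde{\bar u}|+B^2\|\theta-\tilde\theta\|
\]
componentwise. Iterating, we obtain $\|\bar u-\tilde{\bar u}\|=O(\|\theta-\tilde\theta\|)$. The identity
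\[
\lambda-\tilde\lambda=(\Id-WD)^{-1}\bigl(g-\tilde g+(WD-\tilde W\tilde D)\tilde\lambda\bigr)
\]
yields the same bound for $m\|\lambda-\tilde\lambda\|$. Consequently $\Phi$ is bounded and Lipschitz on the set of regular parameters, with a constant $C_1=C_1(B)$. By \eqref{eq:drift} we have $\|\Gamma-\Phi\|\le\varepsilon_0$ on this set, for some $\varepsilon_0$ of the form $C(\eta_T+T^{-1/2})+C_Tm^{-1/4}$.

Let $\Theta$ be the closed $1/B$-neighbourhood of the path of $Z$, and let $\tau$ be the first $\ell$ with $\theta^{(\ell)}\notin\Theta$. Lemma~\ref{l:averaging} shows that $x_\ell=\|\theta^{(\ell)}-Z_{\ell/n}\|$ satisfies
\[
x_\ell\le x_0+\varepsilon_0+\varrho_n+\frac{C_1}n\sum_{r<\ell}x_r,\qquad \ell\le\tau\wedge n,
\]
where $\varrho_n\to0$ in probability, uniformly in $\theta^{(0)}\in\Theta$. The discrete Gr\"onwall inequality gives $x_\ell\le e^{C_1}(x_0+\varepsilon_0+\varrho_n)$. Put $\varepsilon=2e^{C_1}(x_0+\varepsilon_0)$. With probability tending to one, $x_\ell\le3\varepsilon/4<1/B$ for all $\ell\le\tau\wedge n$, which forces $\tau>n$. Since $Z$ is Lipschitz in time, the first assertion follows.

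In case (P) we have $\sigma=\ph'/p$, and in case (L) we have $\sigma=\ph'h'$. So $(\alpha\circ\ph)\sigma=\alpha_0\ph'$ on $I$, and $\Phi=\alpha_0m^2\nabla L$ by \eqref{eq:backprop}. Moreover,
\[
\beta_T(u,v)=\ph(u)\bigl(\ph'(v)-\psi_T(\ph(v))\bigr),\qquad \psi_T(y)=\E\psi(\xi/T),
\]
where $\xi$ is Poisson with mean $Ty$. By Lemma~\ref{l:poisson}, the function $\ph'-\psi_T\circ\ph$ and its derivative tend to zero uniformly on compact subsets of $I\cap\{\ph>0\}$. In case (P) they vanish for $v<0$.

It remains to consider small $v\ge0$ in case (P) with $p\ge3$. Set $\gamma=1-1/p\ge2/3$. We use Jensen's inequality together with
\[
(\xi+1)^\gamma-\xi^\gamma\le(\xi+1)^{\gamma-1},\qquad \E(\xi+1)^{-1}\le(Ty)^{-1}.
\]
This shows that $\psi_T(y)$ and $\psi_T'(y)=T\,\E\bigl(\psi((\xi+1)/T)-\psi(\xi/T)\bigr)$ are bounded by multiples of $y^\gamma$ and $y^{\gamma-1}$, uniformly in $T$. Hence $\psi_T\circ\ph$ and $(\psi_T\circ\ph)'$ are bounded by multiples of $\ph^\gamma$ and $\ph^{2\gamma-1}$. Like $\ph'$ and $\ph''$, they are small near $v=0$, uniformly in $T$. Thus $\eta_T\to0$.
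\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
If $\beta$ is not constant, choose $(u,v)\in I_0^2$ with $\nabla\beta(u,v)\ne0$. Otherwise use \eqref{eq:sigma} to choose $v$ with $\sigma(v)<0$, and take any $u\in I_0$. Let $\omega>0$ and $\zeta\in\R$.

Form two layers of $m/2$ neurons and connect each neuron $i$ of the first to each neuron $j$ of the second, with
\[
w_{ij}=\frac{2\omega}m,\qquad b_i=u,\qquad b_j=v-\omega\ph(u),\qquad c_i=\frac2m\bigl(\zeta-\omega\ph'(v)\bigr),\qquad c_j=\frac2m.
\]
Then $\bar u_i=u$, $\bar u_j=v$, and $\bar Y$ does not depend on $m$. Take any smooth compactly supported loss whose derivative at $\bar Y$ is $1$. We find $\lambda_j=2/m$, $\lambda_i=2\zeta/m$, $K=W^\top$ and
\[
\Omega_i=\frac2m\,h(u)\zeta,\qquad \Omega_j=\frac2m\bigl(h(v)+\omega\ph(u)\zeta\bigr).
\]
With $\beta$ in place of $\beta_T$, the large bracket in \eqref{eq:drift} equals $2/m$ times
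\[
a\ph(u)\sigma(v)+h(v)\,\partial_2\beta+\zeta\bigl(h(u)\,\partial_1\beta+\omega\ph(u)\,\partial_2\beta\bigr).
\]
For constant $\beta$ this is negative. Otherwise the coefficient of $\zeta$ vanishes for at most one $\omega$, so we can fix $\omega$ and $\zeta$ such that the expression is negative. On the other hand, $m^2\partial L/\partial\theta_{ij}=4\omega\ph(u)\ph'(v)>0$.

Let $I\subset I_0$ be a compact interval with $u,v$ in its interior, and let $\Theta$ be the closed ball of radius $\rho$ around the initial parameter. For small $\rho$ and large $B$, both independent of $m$, assumptions (A1) and (A2) hold and all $\theta\in\Theta$ are regular. The quantities $mw_{ij}$, $\bar u_k$, $m\lambda_k$ and $m\Omega_k$ are Lipschitz on $\Theta$, uniformly in $m$. Moreover, $\nabla\beta_T\to\nabla\beta$ uniformly on $I^2$ by Lemma~\ref{l:poisson}. After decreasing $\rho$, we obtain from \eqref{eq:drift} constants $0<\kappa_1<\kappa_2$ such that
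\[
\kappa_1\le-\Gamma_{ij}\le\kappa_2,\qquad m^2\frac{\partial L}{\partial\theta_{ij}}\ge\kappa_1\qquad\text{on $\Theta$}
\]
for all edges, all large $T$ and $m\ge m_0(T)$.

Put $t_0=\min(1,\rho/(2\kappa_2))$. By Lemma~\ref{l:averaging}, with probability tending to one, $Z^n$ stays in $\Theta$ up to time $t_0$ and each of its $m^2/4$ coordinates increases by at least $\kappa_1t_0/2$. As $\Theta$ is convex, $L$ then increases by at least $\kappa_1^2t_0/8$.
\end{proof}

\section{The mean update of a single synapse}\label{sec:drift}
In this section we assume (A1) and (A2), $\theta$ is regular and $(i,j)\in\mathcal T$. For random variables, $O(\cdot)$ is understood in $L^p$ for each fixed $p<\infty$, uniformly in $t\in[0,T]$.

We construct a trial by Poisson embedding \cite{bm}. Let $\Pi_1,\dots,\Pi_m$ be independent Poisson measures of unit intensity on $(-\log m,T]\times[0,B]$. Neuron $k$ fires at time $t$ if $\Pi_k$ has a point $(t,y)$ with $y\le\ph(u_k(t-))$. Let $N_k(t)$ count its spikes in $(0,t]$, and put $M_k(t)=N_k(t)-\int_0^t\ph(u_k(s))\,ds$.

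The state $S_t=(u(t),N(t))$ is a Markov process. A spike of $k$ acts on it by the map $J_k$ which adds $1$ to $N_k$ and $w_{kl}$ to each $u_l$. These maps commute. For a bounded function $F$ of $S_T$ let $V_F(t,z)=\E(F\mid S_t=z)$, and write $V=V_{\hL}$. Conditioning at the spike times and compensating, we get
\begin{equation}\label{eq:palm}
\E\Bigl(F\int_0^T\xi_t\,dN_k(t)\Bigr)=\E\int_0^T\xi_t\,\ph(u_k(t))\,V_F(t,J_kS_t)\,dt
\end{equation}
for predictable $\xi$ with $\E\int_0^T|\xi_t|\,dt<\infty$. It follows that
\begin{equation}\label{eq:cov}
\Cov\Bigl(\hL,\int_0^T\xi_t\,dM_k(t)\Bigr)=\E\int_0^T\xi_t\,\ph(u_k(t))\bigl(V(t,J_kS_t)-V(t,S_t)\bigr)dt.
\end{equation}

The first lemma identifies what a narrow window measures.

\begin{lemma}\label{l:window}
Let $\Delta(t)=\ph(u_i(t))\bigl(\ph(u_j(t)+w_{ij})-\ph(u_j(t))\bigr)$. For $F\in\{1,\hL\}$,
\[
\E(FP_{ij})=\E\int_0^T\Delta(t)\,V_F(t,J_iJ_jS_t)\,dt+O_{T,m}(A).
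\]
Moreover, $\E H_{ij}^2=O_T(1/A)$.
\end{lemma}

\begin{proof}
Start two copies of the network with equal counts and with potentials $v$ and $v'$, driven by the same Poisson measures. Until their spikes first differ, the difference of the potentials decays exponentially at rate $1$. So they produce the same spikes except with probability at most $\sum_k|v_k-v'_k|$. Hence $V_F(t,\cdot)$ is Lipschitz in the potentials.

We apply \eqref{eq:palm} twice, first to the later and then to the earlier spike. This shows that the pairs consisting of a spike of $k$ at $s$ and a spike of $l$ at $t>s$, weighted by $F$, have the density
\[
\pi_{kl}(s,t)=\E\bigl(\ph(u_k(s))\,\Psi(J_kS_s)\bigr),\qquad \Psi(z)=\E\bigl(\ph(u_l(t))V_F(t,J_lS_t)\mid S_s=z\bigr).
\]
Let $r=t-s$ and let $z$ have potentials $v$. With probability at least $1-mBr$ there is no spike in $(s,t]$. In that case $S_t=\mathcal Rz$, where $\mathcal R$ replaces $v$ by $b+e^{-r}(v-b)$. By the Lipschitz property and the same observation,
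\[
V_F(t,J_l\mathcal Rz)=V_F(t,\mathcal RJ_lz)+O(r)=V_F(s,J_lz)+O_m(r).
\]
Thus $\Psi(z)=\ph(v_l)V_F(s,J_lz)+O_m\bigl(r(1+|v_l-b_l|)\bigr)$. Since $\E|u_l(s)-b_l|\le B^2$,
\[
\pi_{kl}(s,t)=\E\bigl(\ph(u_k(s))\,\ph(u_l(s)+w_{kl})\,V_F(s,J_kJ_lS_s)\bigr)+O_m(t-s).
\]
Because $w_{ji}=0$, we obtain
\[
\pi_{ij}(s,t)-\pi_{ji}(s,t)=\E\bigl(\Delta(s)V_F(s,J_iJ_jS_s)\bigr)+O_m(t-s).
\]
Integration against $A^{-1}e^{-(t-s)/A}$ over $0<s<t\le T$ gives the first claim.

Finally, $|P_{ij}|\le A^{-1}\sum e^{-|t-s|/A}$, where $s$ and $t$ now run through all points of $\Pi_i$ and $\Pi_j$ in $(0,T]$. The second moment of this sum is at most $4B^4T^2+8B^3T+B^2T/A$. The other term of $H_{ij}$ is $O_T(1)$.
\end{proof}

\begin{lemma}\label{l:averaging}
Assume \eqref{eq:rate} and fix $m$ and $T$. Let $\Theta$ be a compact set of regular parameters and $\tau$ the first $\ell$ with $\theta^{(\ell)}\notin\Theta$. Then, uniformly in $\theta^{(0)}\in\Theta$,
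\[
\lim_{n\to\infty}\E\max_{\ell\le\tau\wedge n}\Bigl\|\theta^{(\ell)}-\theta^{(0)}+\frac1n\sum_{r=1}^\ell\Gamma(\theta^{(r-1)})\Bigr\|=0.
\]
\end{lemma}

\begin{proof}
It suffices to treat one edge $(i,j)$. On $\Theta$ define $\mu(\theta)=\E_\theta\hL$, $\bar\alpha(\theta)=\E_\theta\alpha(N_j/T)$ and
\[
\bar H(\theta)=\lim_{A\to0}\E_\theta H_{ij},\qquad \Sigma(\theta)=\lim_{A\to0}\Cov_\theta(\hL,H_{ij}).
\]
By Lemma~\ref{l:window} the limits exist and are uniform. Along a convergent sequence of parameters, the spike trains almost surely agree eventually with those of the limit, because there are finitely many Poisson points and none lies on the graph of its intensity. So all expectations are continuous in $\theta$ for fixed $A$, by dominated convergence. The four functions are therefore uniformly continuous on $\Theta$. We set them to zero outside $\Theta$.

Write $\alpha_r=\alpha(N_j^{(r)}/T)$ and $\xi_r=\alpha_{r-2}(\hL^{(r)}-\hL^{(r-1)})H^{(r)}_{ij}$, and let $\mathcal G_r$ be generated by the trials up to $r$. We have $\E(\xi_r^2\mathbf 1_{\{r\le\tau\}})=O_T(1/A_n)$. By Doob's inequality, replacing $\xi_r$ by $\E(\xi_r\mid\mathcal G_{r-1})$ in $\frac1n\sum_{r\le\ell\wedge\tau}\xi_r$ causes a maximal error of order $(nA_n)^{-1/2}$ in $L^2$. The same moment bound shows that the single steps up to time $\tau$ tend to zero in $L^1$, uniformly in $r$.

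For $r\le\tau$,
\[
\E(\xi_r\mid\mathcal G_{r-1})=\alpha_{r-2}\Bigl(\Sigma(\theta^{(r-1)})+\bigl(\mu(\theta^{(r-1)})-\hL^{(r-1)}\bigr)\bar H(\theta^{(r-1)})\Bigr)+O_{T,m}(A_n).
\]
By uniform continuity this equals
\[
(\bar\alpha\Sigma)(\theta^{(r-1)})+\bigl(\alpha_{r-2}-\bar\alpha(\theta^{(r-3)})\bigr)\Sigma(\theta^{(r-3)})+\alpha_{r-2}\bigl(\mu(\theta^{(r-2)})-\hL^{(r-1)}\bigr)\bar H(\theta^{(r-2)})
\]
up to an error which tends to zero in $L^1$, uniformly in $r$. The first term is $\Gamma_{ij}(\theta^{(r-1)})/m^2$. The other two are bounded martingale differences for the filtrations $(\mathcal G_{r-2})_r$ and $(\mathcal G_{r-1})_r$. By Doob's inequality they contribute an error of order $n^{-1/2}$.
\end{proof}

To compute $\Gamma$ we linearize the network around the ANN. Put $\delta_k(t)=u_k(t)-\bar u_k$ and $\ph''_k=\ph''(\bar u_k)$. For all real $x,y$,
\begin{equation}\label{eq:taylor}
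\bigl|\ph(\bar u_k+x+y)-\ph(\bar u_k+x)-(\ph'_k+\ph''_kx)y\bigr|\le C|y|\,(x^2+|y|).
\end{equation}
This follows from (A2) if $|x|,|y|<1/(2B)$, and from the Lipschitz continuity of $\ph$ otherwise. The first part of the next lemma is a mean-field estimate of a familiar kind, cf.\ \cite{dfh}.

\begin{lemma}\label{l:fluct}
The variables $\delta_k(t)$, $\hY-\bar Y$ and $\hL-L(\theta)$ are $O(m^{-1/2})$. For $Q_k=\int_0^T\delta_k(t)\,dt$ we have
\[
\Cov(\hL,Q_k)=\sum_lK_{kl}\nu_l\lambda_l+O(m^{-1}T^{-1/2})+O_T(m^{-3/2}).
\]
\end{lemma}

\begin{proof}
Extend $dN_l$ and $dM_l$ to negative times. By \eqref{eq:hawkes} and \eqref{eq:ann},
\[
\delta_k(t)=e^{-t-\log m}(b_k-\bar u_k)+\sum_lw_{lk}\int_{-\log m}^te^{-(t-s)}\bigl((\ph(u_l(s))-\nu_l)\,ds+dM_l(s)\bigr).
\]
The martingale part has quadratic variation $\sum_lw_{lk}^2\int e^{-2(t-s)}dN_l(s)=O(1/m)$. It is thus $O(m^{-1/2})$ by the Burkholder--Davis--Gundy inequality. The bounded functions $x_k(s)=\|\delta_k(s-\log m)\|_{L^p}$ therefore satisfy, componentwise,
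\[
x(s)\le C(e^{-s}+m^{-1/2})+|W|^\top\int_0^se^{-(s-s')}x(s')\,ds'.
\]
Iteration and \eqref{eq:regular} give
\[
x_k(s)\le CB\sum_{r\ge0}2^{-r}\Bigl(e^{-s}\frac{s^r}{r!}+m^{-1/2}\Bigr)=CB\bigl(e^{-s/2}+2m^{-1/2}\bigr),
\]
which is $O(m^{-1/2})$ for $s\ge\log m$.

Let $\widetilde N=N-T\nu$, $M=M(T)$ and $\zeta=\delta(0)-\delta(T)$. From \eqref{eq:taylor}, and by integrating $du=-(u-b)\,dt+W^\top dN$, we get
\[
\widetilde N=M+DQ+R,\qquad Q=W^\top\widetilde N+\zeta,\qquad R_k=O(T/m).
\]
Any linear combination of the $M_k$ with deterministic coefficients $O(1/m)$ is $O(\sqrt{T/m})$. Hence $\hY-\bar Y=O(m^{-1/2})$ and $\hL-L(\theta)=g^\top\widetilde N/T+O(1/m)$. Solving the two linear equations, and using $\lambda^\top=g^\top(\Id-DW^\top)^{-1}$, we obtain
\begin{align*}
\hL-L(\theta)&=\lambda^\top(M+R+D\zeta)/T+O(1/m)=\lambda^\top M/T+O(m^{-1/2}T^{-1}+m^{-1}),\\
Q_k&=\bigl(K(M+R)+(\Id-W^\top D)^{-1}\zeta\bigr)_k=(KM)_k+O(m^{-1/2}+Tm^{-1}).
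\end{align*}
The leading terms are $O((mT)^{-1/2})$ and $O(\sqrt{T/m})$. The $M_l$ are uncorrelated with variances $T(\nu_l+O(m^{-1/2}))$, so the covariance of the leading terms is $\sum_lK_{kl}\nu_l\lambda_l+O(m^{-3/2})$. The Cauchy--Schwarz inequality bounds the remaining terms as claimed.
\end{proof}

The backpropagated error $\lambda_k$ appears as the effect of one additional spike.

\begin{lemma}\label{l:response}
There are deterministic $\lambda_k(t)=\lambda_k+O(e^{-(T-t)/2}/m)$ such that
\begin{align*}
V(t,J_kS_t)-V(t,S_t)&=\lambda_k(t)/T+O_T(m^{-3/2}),\\
V(t,J_iJ_jS_t)-V(t,S_t)&=\bigl(\lambda_i(t)+\lambda_j(t)\bigr)/T+O_T(m^{-3/2}).
\end{align*}
\end{lemma}

\begin{proof}
Insert the one or two spikes at time $t$ into a copy of the network that is driven by the same Poisson measures. We mark its quantities by a star and let $\mathbf e$ be the sum of the unit vectors of the inserted spikes. Let $\mathcal N(s)$ count the spikes up to time $s$ that occur in exactly one of the two networks. The potentials differ by at most $B\mathcal N(s)/m$, so $\mathcal N$ increases by one at rate at most $B\mathcal N$. It is dominated by a Yule process, whence $\mathcal N(T)=O_T(1)$.

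Thus $u^*_l(s)-u_l(s)$ and $\hY^*-\hY$ are $O_T(1/m)$. By \eqref{eq:taylor} and Lemma~\ref{l:fluct},
\begin{align*}
\ph(u_l^*(s))-\ph(u_l(s))&=\ph'_l\,(u^*_l(s)-u_l(s))+O_T(m^{-3/2}),\\
\hL^*-\hL&=g^\top(N^*-N)/T+O_T(m^{-3/2}).
\end{align*}
Consequently $x(s)=\E(u^*(s)-u(s)\mid S_t)$ solves
\[
x'(s)=(W^\top D-\Id)\,x(s)+O_T(m^{-3/2}),\qquad x(t)=W^\top\mathbf e,
\]
where the error is meant componentwise. By \eqref{eq:regular}, the matrix $G(s)=\exp(s(W^\top D-\Id))$ has absolute row sums at most $Be^{-s/2}$. Variation of constants gives $x(s)=G(s-t)W^\top\mathbf e+O_T(m^{-3/2})$. Since $\sum_k|g_k|=O(1)$,
\[
\E(\hL^*-\hL\mid S_t)=\frac1T\,g^\top\Bigl(\Id+D\int_0^{T-t}G(s)\,ds\;W^\top\Bigr)\mathbf e+O_T(m^{-3/2}).
\]
We define $\lambda_k(t)/T$ as the leading term when $\mathbf e$ is the $k$th unit vector. Extending the integral to infinity changes $\lambda_k(t)$ by $O(e^{-(T-t)/2}/m)$. It turns the bracket into $\Id+DK=(\Id-DW^\top)^{-1}$, and hence $\lambda_k(t)$ into $\lambda_k$.
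\end{proof}

\begin{lemma}\label{l:drift}
The expansion \eqref{eq:drift} holds for every regular $\theta$.
\end{lemma}

\begin{proof}
Put $h_k=h(\bar u_k)$, $\bar\lambda_k=\frac1T\int_0^T\lambda_k(t)\,dt$ and $\bar\Omega_k=h_k\bar\lambda_k+\Cov(\hL,Q_k)$. We start with the timing term. By Lemma~\ref{l:window},
\[
\lim_{A\to0}\Cov(\hL,P_{ij})=\E\int_0^T\Delta(t)\bigl(V(t,J_iJ_jS_t)-V(t,S_t)\bigr)dt+\Cov\Bigl(\hL,\int_0^T\Delta(t)\,dt\Bigr).
\]
By \eqref{eq:taylor} and Lemma~\ref{l:fluct},
\[
\Delta(t)=w_{ij}\bigl(\nu_i\ph'_j+\ph'_i\ph'_j\delta_i(t)+\nu_i\ph''_j\delta_j(t)+O(1/m)\bigr).
\]
Lemmas~\ref{l:fluct} and \ref{l:response} now show that the limit, divided by $w_{ij}$, equals
\[
\nu_i\ph'_j(\bar\lambda_i+\bar\lambda_j)+\ph'_i\ph'_j\Cov(\hL,Q_i)+\nu_i\ph''_j\Cov(\hL,Q_j)+O_T(m^{-3/2}).
\]
As $\nu_i=h_i\ph'_i$ and $\sigma(\bar u_j)=\ph'_j-h_j\ph''_j$, this can be written as
\begin{equation}\label{eq:timing}
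\lim_{A\to0}\frac{\Cov(\hL,P_{ij})}{w_{ij}}=\nu_i\sigma(\bar u_j)\bar\lambda_j+\ph'_i\ph'_j\bar\Omega_i+\nu_i\ph''_j\bar\Omega_j+O_T(m^{-3/2}).
\end{equation}

We turn to the count term. For $x\in\mathbb N_0^2$ let $f(t,x)=T\,\E\chi((x+\xi)/T)$, where $\xi$ has independent Poisson components with means $(T-t)\nu_i$ and $(T-t)\nu_j$. Denote by $f_i$ and $f_j$ the forward differences of $f$ in the two coordinates of $x$. They are bounded by $C_T(1+|x|)^2$. With $\mathbf N(t)=(N_i(t),N_j(t))$, the backward equation $\partial_tf+\nu_if_i+\nu_jf_j=0$ gives
\begin{equation}\label{eq:ito}
T\chi\Bigl(\frac{N_i}T,\frac{N_j}T\Bigr)=f(0,0)+\sum_{k\in\{i,j\}}\int_0^Tf_k(t,\mathbf N(t-))\bigl(dM_k(t)+(\ph(u_k(t))-\nu_k)\,dt\bigr).
\end{equation}
Let $\mathbf N^0(t)$ have the components $\Pi_k((0,t]\times[0,\nu_k])$, $k\in\{i,j\}$. Then $\E f_k(t,\mathbf N^0(t))=f_k(0,0)$. By Lemma~\ref{l:fluct}, the paths of $\mathbf N$ and $\mathbf N^0$ agree outside an event of probability $O_T(m^{-1/2})$. H\"older's inequality therefore yields
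\begin{equation}\label{eq:replace}
\E\bigl|\Xi\,\bigl(f_k(t,\mathbf N(t))-f_k(t,\mathbf N^0(t))\bigr)\bigr|\le C_T\,m^{-1/4}\|\Xi\|_{L^4}
\end{equation}
for any random variable $\Xi$. By \eqref{eq:cov}, Lemma~\ref{l:response} and \eqref{eq:replace}, the integral against $dM_k$ in \eqref{eq:ito} has covariance $f_k(0,0)\nu_k\bar\lambda_k+O_T(m^{-5/4})$ with $\hL$.

For the integral against $dt$ set $\Xi_t=(\hL-\E\hL)\delta_k(t)$, which is $O(1/m)$. By \eqref{eq:taylor} and \eqref{eq:replace}, its covariance with $\hL$ is
\[
\ph'_k\int_0^T\E\bigl(\Xi_t\,f_k(t,\mathbf N^0(t))\bigr)dt+O_T(m^{-5/4}).
\]
To factorize the expectation, consider a copy of the network in which $i$ and $j$ are silenced during $(0,T]$. The number $\mathcal N$ of differing spikes now grows at rate at most $B(\mathcal N+2)$, so it is again $O_T(1)$. Hence
\[
\Xi_t^*:=(\hL^*-\E\hL)\,\delta^*_k(t)=\Xi_t+O_T(m^{-3/2}).
\]
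Since $\Xi^*_t$ is independent of $\mathbf N^0$, the integrand equals $f_k(0,0)\,\E\Xi_t+O_T(m^{-3/2})$. Note that $\int_0^T\E\Xi_t\,dt=\Cov(\hL,Q_k)$. Moreover, $f_i(0,0)$ and $f_j(0,0)$ are the two partial derivatives of $\chi_T$ at $(\nu_i,\nu_j)$. With $\nu_k=h_k\ph'_k$ we arrive at
\begin{equation}\label{eq:count}
\Cov\Bigl(\hL,T\chi\Bigl(\frac{N_i}T,\frac{N_j}T\Bigr)\Bigr)=\partial_1\chi_T\,\ph'_i\,\bar\Omega_i+\partial_2\chi_T\,\ph'_j\,\bar\Omega_j+O_T(m^{-5/4}).
\end{equation}

Combining \eqref{eq:timing} and \eqref{eq:count} with the definition of $\beta_T$ gives
\[
\lim_{A\to0}\frac{\Cov(\hL,H_{ij})}{w_{ij}}=a\nu_i\sigma(\bar u_j)\bar\lambda_j+\partial_1\beta_T\,\bar\Omega_i+\partial_2\beta_T\,\bar\Omega_j+O_T(m^{-5/4}).
\]
By Lemmas~\ref{l:fluct} and \ref{l:response},
\[
\bar\lambda_k=\lambda_k+O(m^{-1}T^{-1}),\qquad \bar\Omega_k=\Omega_k+O(m^{-1}T^{-1/2})+O_T(m^{-3/2}).
\]
Since $\E|M_j(T)|\le\sqrt{BT}$, we also have $\E\alpha(N_j/T)=\alpha(\nu_j)+O(T^{-1/2}+m^{-1/2})$. In view of $m|w_{ij}|\le B$ and $\eta_T=O_T(1)$, this proves \eqref{eq:drift}.
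\end{proof}

The last lemma is a classical property of the Sz\'asz--Mirakyan operators.

\begin{lemma}\label{l:poisson}
If $\chi$ satisfies the bound in (A1) and is $C^1$ on an open subset of $(0,\infty)^2$, then $\chi_T\to\chi$ and $\nabla\chi_T\to\nabla\chi$ locally uniformly on this set as $T\to\infty$.
\end{lemma}

\begin{proof}
Differentiating the Poisson weights gives
\[
\partial_1\chi_T(x,y)=T\,\E\Bigl(\chi\Bigl(\frac{\xi+1}T,\frac{\xi'}T\Bigr)-\chi\Bigl(\frac\xi T,\frac{\xi'}T\Bigr)\Bigr),
\]
and similarly for $\partial_2\chi_T$. For fixed $\rho>0$, the event $|(\xi,\xi')/T-(x,y)|>\rho$ has exponentially small probability in $T$, locally uniformly in $(x,y)$. By the growth bound and the Cauchy--Schwarz inequality, its contribution to $\chi_T$ and $\nabla\chi_T$ tends to zero. On its complement we apply the mean value theorem and the continuity of $\chi$ and $\nabla\chi$. Then we let $\rho\to0$.
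\end{proof}

\end{document}
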